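# On the number of revisions needed to identify degenerate indices in the monotone nonlinear complementarity problem without an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of the index sets $P(x)=\{i\mid x_i>0\}$, $N(x)=\{i\mid F_i(x)>0\}$ and $C(x)=\{i\mid x_i=F_i(x)=0\}$ at a solution of the nonlinear complementarity problem NCP($F$). Yamashita, Dan and Fukushima identified these sets at the limit of the proximal point algorithm (PPA) for monotone Lipschitz mappings that satisfy a local error bound. We assume only that $F$ is continuous and monotone on $\Re^n$ and that a solution exists. We give a proximal cutting plane algorithm that converges to a solution and identifies its three index sets after finitely many iterations. If a box containing some solution is known, a version of the algorithm that uses a combinatorial search revises its estimate at most $n(n+1)/2-1$ times. This worst-case bound is optimal among deterministic methods that use local information on $F$, even for gradients of $C^\infty$ convex functions. We also prove that, already for $n=2$, no such method can always identify the index sets at the limit of the unmodified PPA.

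## 1 Introduction

Let $F:\Re^n\to\Re^n$ and $J:=\{1,\dots,n\}$. The nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$
Our standing assumptions are that $F$ is continuous and monotone on $\Re^n$ and that the solution set $X$ is nonempty.

Each $\bar x\in X$ divides $J$ into the sets
$$P(\bar x):=\{i\mid \bar x_i>0\},\quad N(\bar x):=\{i\mid F_i(\bar x)>0\},\quad C(\bar x):=\{i\mid \bar x_i=F_i(\bar x)=0\}.$$
The members of $C(\bar x)$ are called degenerate indices. Once the three sets are known, a solution can be found from a system of equations near $\bar x$. An identification method produces estimates $(P^k,N^k,C^k)$ that are correct for all large $k$. Every change of the estimate, which we call a *revision*, changes the system to be solved. We ask whether identification is possible under the standing assumptions alone, and how many revisions it requires.

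Facchinei, Fischer and Kanzow [3] introduced identification functions, which derive a threshold from an error bound. For NCP($F$) their technique needs an isolated solution. Wright [16] used an error bound to separate weakly and strongly active constraints in nonlinear programs with nonunique multipliers. The work closest to ours is that of Yamashita, Dan and Fukushima [17]. They removed local uniqueness by following the sequence generated by the PPA, while keeping Lipschitz continuity and a local error bound. Their technique underlies the superlinearly convergent method of [1].

More recently, Díaz, Izquierdo Lehmann, Lu and Yang [2] showed that several primal-dual methods for convex programs settle the nondegenerate indices without strict complementarity, with time bounds under metric subregularity. Their result does not single out the degenerate indices. Liu, Lu and Ge [8] proved that the primal-dual hybrid gradient method does identify the degenerate indices of a linear program. The published techniques known to us for degenerate indices of nonlinear problems rest on some error bound, and they do not bound the number of revisions in terms of $n$.

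We prove three results.

1. Under the standing assumptions, a proximal cutting plane algorithm converges to some $x^*\in X$ and identifies $P(x^*)$, $N(x^*)$ and $C(x^*)$ in finitely many iterations (Theorem 3.2(i)). No error bound, Lipschitz continuity, differentiability, nondegeneracy or uniqueness is used.
2. If a box containing a solution is known, one version of the algorithm makes at most $n(n+1)/2-1$ revisions. Otherwise the bound grows by a factor logarithmic in the size of a solution (Theorem 3.2(ii)). For a known box, no deterministic method using local information on $F$ has a smaller worst case (Theorem 4.2).
3. No deterministic method of this kind identifies the index sets at the limit of the unmodified PPA for all smooth monotone Lipschitz mappings on $\Re^2$ (Theorem 4.3). Hence the error bound in [17] cannot be dropped just by choosing a better threshold.

Our algorithm therefore generates a different sequence from that of [17], and we claim no convergence rate for it. The version with the optimal number of revisions uses a search over index sets whose cost may be exponential in $n$. The other version needs only proximal steps and linear and convex quadratic programs.

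Several ingredients come from earlier work. Our cuts are the affine functions that define the Fitzpatrick function [4]. Separation by an inexact proximal step is due to Solodov and Svaiter [14], and projecting a fixed point onto outer approximations goes back to Haugazeau [6] (see also [15]). Counting the revisions of an eventually correct guess comes from Putnam [12] and the theory of limiting computation of Gold [5]. Le Roux and Pauly [7] and Neumann [11] study the choice of a point, rather than of a zero pattern, in a convex set known only from outside. Our lower bounds use resisting oracles in the manner of Nemirovski and Yudin [10].

Section 2 recalls the PPA and introduces the cuts. Section 3 presents the algorithm and the main theorem. Section 4 proves the two lower bounds. Section 5 applies the main theorem to reduce NCP($F$) to an equality constrained problem.

## 2 Preliminaries

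We write $\|\cdot\|$ for the Euclidean norm, $e^i$ for the $i$th unit vector and $e$ for the vector of ones. Monotonicity of $F$ means that $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in\Re^n$. Let $H_F(x):=\min\{x,F(x)\}$, taken componentwise.

Given $x^0$, $\beta\in(0,1)$ and numbers $c_k>0$, the PPA of [17] sets $F^k(x):=F(x)+c_k(x-x^k)$ and finds $x^{k+1}$ with
$$\|H_{F^k}(x^{k+1})\|\le\beta^k\min\{1,\|x^{k+1}-x^k\|\}.$$
We call it the *exact PPA* if $x^{k+1}$ is always the unique solution of NCP($F^k$).

**Definition 2.1** [17] *Let $x^k\to x^*\in X$. Functions $\rho^k:\Re^n\to\Re$ form an identification function sequence for $\{x^k\}$ if, for all large $k$,*
$$\{i\mid x_i^k>\rho^k(x^k)\}=P(x^*),\qquad \{i\mid F_i(x^k)>\rho^k(x^k)\}=N(x^*).$$

**Theorem 2.2**

(i) [13] *If $\{c_k\}$ is bounded, the exact PPA converges to a point of $X$.*

(ii) [17] *Let $F$ also be continuously differentiable and Lipschitz continuous. Suppose that there are $b_1,b_2>0$ such that $\mathrm{dist}\{x,X\}\le b_2\|H_F(x)\|$ whenever $\|H_F(x)\|\le b_1$. If $c_k=\alpha^k$ with $\beta<\alpha<1$, then $\rho^k(x)=\sqrt{\|H_F(x)\|/c_k}$ defines an identification function sequence for the PPA.*

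Part (ii) is the result we improve. It is not used in our proofs.

We work with pairs $z=(x,w)\in\Re^{2n}$ and the set $Z:=\{(x,F(x))\mid x\in X\}$. For $y\in\Re^n$ define
$$\ell(z;y):=F(y)^Tx+y^Tw-y^TF(y)=x^Tw-(y-x)^T(F(y)-w).\tag{2.1}$$
The first expression shows that $\ell(\cdot\,;y)$ is affine.

Fix $c>0$ and $\sigma\in(0,1)$. We call $y$ an *approximate proximal point* for $z=(x,w)$ if
$$\|F(y)+c(y-x)-w\|\le\sigma c\|y-x\|.\tag{2.2}$$
Such a point can be found with finitely many evaluations of $F$. If $F(x)=w$, take $y=x$. Otherwise, the continuous strongly monotone mapping $y\mapsto F(y)+c(y-x)-w$ has a zero by Minty's theorem [9], and this zero differs from $x$. Then (2.2) holds on a neighborhood of the zero, which is reached by any convergent method, or even by running through a dense sequence.

**Lemma 2.3**

(i) *$\ell(z;y)\le0$ for all $z\in Z$ and $y\in\Re^n$.*

(ii) *If $y$ is an approximate proximal point for $z=(x,w)$, then*
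$$\ell(z;y)\ge x^Tw+(1-\sigma)c\|y-x\|^2,\qquad (1-\sigma)c\|y-x\|\le\|F(x)-w\|.$$

**Proof.** For $z\in Z$ we have $w=F(x)$ and $x^Tw=0$, so (i) follows from (2.1) and monotonicity. For (ii), monotonicity and (2.2) give
$$(y-x)^T(F(x)-w)\le(y-x)^T(F(y)-w)\le-(1-\sigma)c\|y-x\|^2 .$$
The first claim follows from (2.1), and the second from the Cauchy–Schwarz inequality. □

## 3 Identification of degenerate indices

We first describe the idea. Without an error bound, a small residual does not tell us whether a small component tends to zero. The cuts $\ell(\cdot\,;y)\le0$ give a different kind of information: they can exclude a zero pattern permanently. If we work with a pattern that admits no further zeros, its positive components cannot vanish in the limit.

Trying such patterns one by one gives identification, but there are exponentially many of them. To save revisions, we average over all the sparsest patterns that survive. The support of this average can only shrink until the minimal number of nonzero components goes up.

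We consider pairs $\pi=(P,N)$ of subsets of $J$, not necessarily disjoint. Inclusion and union are taken componentwise, and $|\pi|:=|P|+|N|$. For $z=(x,w)\ge0$ put
$$s(z):=(\{i\mid x_i>0\},\{i\mid w_i>0\}),$$
and let $Q(\pi):=\{z\ge0\mid s(z)\subseteq\pi\}$. This is a closed convex cone.

**Definition 3.1** *The supports of a nonempty set $Y\subseteq\Re^{2n}_+$ are the pairs $s(z)$, $z\in Y$. A support is minimal if it properly contains no other support of $Y$. It is smallest if it has the least size $|\pi|$ among the supports of $Y$.*

Every smallest support is minimal. If $\pi$ is a minimal support of $Y$, then
$$s(z)=\pi\qquad\text{for all }z\in Y\cap Q(\pi).\tag{3.1}$$

**Proximal cutting plane algorithm**

**Step 0:** Choose $c>0$, $\sigma\in(0,1)$ and $R>0$. If $F(0)\ge0$, return the solution $0$ with its index sets and stop. Otherwise choose $i$ with $F_i(0)<0$, and let $y^{-1}$ be the first of $e^i,e^i/2,e^i/4,\dots$ at which $F_i$ is negative. Set $(P^{-1},N^{-1}):=(J,\emptyset)$ and $k:=0$.

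**Step 1:** Let $R_k$ be the least of $R,2R,4R,\dots$ for which the polytope
$$Z^k:=\{z\in[0,R_k]^{2n}\mid \ell(z;y^j)\le0,\ j=-1,\dots,k-1\}$$
is nonempty.

**Step 2:** Select a family $\Pi^k$ of minimal supports of $Z^k$ by Rule A or Rule B below. For $\pi\in\Pi^k$, let $z^k(\pi)$ be the point of least norm in $Z^k\cap Q(\pi)$. Set
$$z^k=(x^k,w^k):=\frac1{|\Pi^k|}\sum_{\pi\in\Pi^k}z^k(\pi).$$

**Step 3:** If $(x^k)^Tw^k=0$, set $(P^k,N^k):=s(z^k)$. Otherwise set $(P^k,N^k):=(P^{k-1},N^{k-1})$. Announce the estimate $(P^k,N^k,C^k)$, where $C^k:=J\setminus(P^k\cup N^k)$.

**Step 4:** Find an approximate proximal point $y^k$ for $z^k$. Increase $k$ by one and return to Step 1.

One of the following rules is used throughout a run.

**Rule A.** $\Pi^k$ consists of one minimal support of $Z^k$. The previous choice is kept whenever it is still a minimal support.

**Rule B.** $\Pi^k$ consists of all smallest supports of $Z^k$.

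Neither rule evaluates $F$. For Rule A, a minimal support is found by solving $2n$ linear feasibility problems: go through the coordinates and fix each one at zero if the polytope remains nonempty.

A *revision* is an iteration $k\ge1$ with $(P^k,N^k)\ne(P^{k-1},N^{k-1})$. Let $\nu$ be the least positive integer such that
$$Z\cap[0,2^{\nu-1}R]^{2n}\ne\emptyset .$$
If the algorithm stops in Step 0, it has found a solution and its index sets with no revision. The main theorem treats the other case.

**Theorem 3.2** *Let $F$ be continuous and monotone on $\Re^n$, let $X\neq\emptyset$, and suppose that the algorithm does not stop in Step 0.*

(i) *Under either rule, $\{x^k\}$ converges to some $x^*\in X$, and*
$$P^k=P(x^*),\qquad N^k=N(x^*),\qquad C^k=C(x^*)$$
*for all large $k$. Moreover, $\rho^k(x):=\|F(x)-w^k\|$ defines an identification function sequence for $\{x^k\}$.*

(ii) *Under Rule B the number of revisions is at most*
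$$\nu\,\frac{n(n+1)}2-1 .$$
*If $X$ meets a known box $[0,\kappa]^n$ with $\kappa>0$, the choice $R:=\max\{\kappa,(\kappa+1)\|F((\kappa+1)e)\|_1\}$ gives $\nu=1$, and hence at most $n(n+1)/2-1$ revisions.*

We prepare the proof with three lemmas, all under the hypotheses of the theorem.

**Lemma 3.3** *The algorithm is well defined. The sequence $\{R_k\}$ is nondecreasing and lies in $\{R,2R,\dots,2^{\nu-1}R\}$. There is $k_1$ such that $Z^{k+1}\subseteq Z^k$ and $\Pi^k=\Pi^{k_1}$ for all $k\ge k_1$.*

**Proof.** The point $y^{-1}$ exists by continuity. By Lemma 2.3(i), every point of $Z$ satisfies every cut. Hence Step 1 ends with $R_k\le2^{\nu-1}R$, and Steps 2–4 can be carried out.

Cuts are never discarded, so $\{R_k\}$ is nondecreasing and eventually constant. From then on the polytopes $Z^k$ decrease, and so do their sets of supports. These sets are finite and therefore eventually constant. Under either rule, $\Pi^k$ then stays fixed. □

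**Lemma 3.4** *The sequence $\{z^k\}$ converges to a point $z^*$ with $z^*\in Z^k$ and $s(z^k)=s(z^*)$ for all $k\ge k_1$.*

**Proof.** Fix $\pi\in\Pi^{k_1}$ and let $l\ge k\ge k_1$. The point $z^k(\pi)$ is the projection of the origin onto $Z^k\cap Q(\pi)$, and this set contains $z^l(\pi)$. Hence $z^k(\pi)^T(z^l(\pi)-z^k(\pi))\ge0$, which gives
$$\|z^l(\pi)-z^k(\pi)\|^2\le\|z^l(\pi)\|^2-\|z^k(\pi)\|^2 .$$
The norms are thus nondecreasing. They are also bounded, so $\{z^k(\pi)\}$ is a Cauchy sequence. Its limit $z^*(\pi)$ lies in each of the closed sets $Z^k\cap Q(\pi)$, $k\ge k_1$. By (3.1) applied to $Z^{k_1}$,
$$s(z^k(\pi))=s(z^*(\pi))=\pi\qquad(k\ge k_1).$$

Let $z^*$ be the average of the points $z^*(\pi)$. Then $z^k\to z^*$, and $z^*\in Z^k$ by convexity. All the averaged vectors are nonnegative, so both $s(z^k)$ and $s(z^*)$ equal the union of the members of $\Pi^{k_1}$. □

We do not claim that the individual points $z^*(\pi)$ belong to $Z$. Only their average needs to, which is why one proximal step per iteration suffices.

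**Lemma 3.5** *The limit $z^*=(x^*,w^*)$ belongs to $Z$.*

**Proof.** Since $\{z^k\}$ is bounded and $F$ is continuous, the second inequality of Lemma 2.3(ii) shows that $\{y^k\}$ is bounded. Hence so is $\{F(y^k)\}$. For $k\ge k_1$ we have $z^*\in Z^{k+1}$, and thus $\ell(z^*;y^k)\le0$. The first inequality of Lemma 2.3(ii) now yields
$$
\begin{aligned}
(x^k)^Tw^k+(1-\sigma)c\|y^k-x^k\|^2&\le\ell(z^k;y^k)-\ell(z^*;y^k)\\
&\le\|(F(y^k),y^k)\|\,\|z^k-z^*\|\to0 .
\end{aligned}
$$
Both terms on the left are nonnegative, so $(x^*)^Tw^*=0$ and $y^k\to x^*$. By (2.2),
$$\|F(y^k)-w^k\|\le(1+\sigma)c\|y^k-x^k\|\to0,$$
and therefore $F(x^*)=w^*$. Together with $z^*\ge0$, this proves the lemma. □

**Proof of Theorem 3.2.** (i) By Lemmas 3.4 and 3.5, $x^k\to x^*\in X$, $w^k\to F(x^*)$ and
$$s(z^k)=s(z^*)=(P(x^*),N(x^*))\qquad(k\ge k_1).$$
The two sets on the right are disjoint, so $(x^k)^Tw^k=0$. Thus Step 3 announces the correct sets for every $k\ge k_1$.

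Next, $\rho^k(x^k)\to0$. For large $k$ it follows that $x_i^k>\rho^k(x^k)$ when $i\in P(x^*)$, and that $F_i(x^k)>\rho^k(x^k)$ when $i\in N(x^*)$. Now let $k\ge k_1$. If $i\notin P(x^*)$, then $x^k_i=0\le\rho^k(x^k)$. If $i\notin N(x^*)$, then $w_i^k=0$, and so $F_i(x^k)\le\rho^k(x^k)$. This verifies Definition 2.1.

(ii) Put $M:=n(n+1)/2$, and let $m_k$ be the size of the smallest supports of $Z^k$. Since $y^{-1}\ge0$ and $(y^{-1})^TF(y^{-1})<0$, we have $\ell((0,w);y^{-1})>0$ for all $w\ge0$. Hence
$$x\ne0\qquad\text{for all }(x,w)\in Z^k,\tag{3.2}$$
and in particular $m_k\ge1$.

Call an iteration $k$ *complementary* if $(x^k)^Tw^k=0$, and give it the label
$$\lambda_k:=(R_k,\ m_k,\ -|s(z^k)|).$$
At a complementary iteration, $1\le m_k\le|s(z^k)|\le n$. So there are at most $\nu M$ possible labels.

Let $k<l$ be complementary. We know that $R_l\ge R_k$. If $R_l=R_k$, then $Z^l\subseteq Z^k$, so $m_l\ge m_k$. If also $m_l=m_k$, then every smallest support of $Z^l$ is a smallest support of $Z^k$. In that case (3.1) gives
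$$s(z^l)=\bigcup_{\pi\in\Pi^l}\pi\ \subseteq\ \bigcup_{\pi\in\Pi^k}\pi=s(z^k).$$
Thus $\lambda_l\ge\lambda_k$ in the lexicographic order, with strict inequality if $s(z^l)\ne s(z^k)$.

Revisions occur only at complementary iterations. Let $k_0$ be the first complementary iteration, and let $L$ be the number of labels that actually occur. By the preceding paragraph, there are at most $L-1$ revisions after $k_0$.

If $k_0=0$, the total is at most $L-1\le\nu M-1$. If $k_0>0$, then $m_0\ge2$. Indeed, by (3.2), $m_0=1$ would force every member of $\Pi^0$ to have the form $(\{i\},\emptyset)$, and then $w^0=0$. Consequently the label $(R_0,1,-1)$ never occurs. Counting a possible revision at $k_0$, the total is at most $L\le\nu M-1$.

Finally, let $\bar x\in X\cap[0,\kappa]^n$ and $y:=(\kappa+1)e$. Then $e\le y-\bar x\le(\kappa+1)e$ and $F(\bar x)\ge0$. By monotonicity,
$$\|F(\bar x)\|_1\le(y-\bar x)^TF(\bar x)\le(y-\bar x)^TF(y)\le(\kappa+1)\|F(y)\|_1 .$$
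So the stated choice of $R$ gives $\nu=1$. □

## 4 Lower bounds

We now show that the bound $n(n+1)/2-1$ cannot be lowered and that the PPA had to be modified. Both statements hold for a wide class of methods.

**Definition 4.1** *A local method is a deterministic procedure working in rounds $t=0,1,\dots$. In round $t$ it selects a point $q^t\in\Re^n$, receives the germ of $F$ at $q^t$, and may announce an estimate of the index sets. Its decisions depend only on the information received so far.*

*We write $E^t$ for the latest estimate at the end of round $t$, if there is one. A revision is a change from one estimate to a different one. The method succeeds on $F$ if there is $\bar x\in X$ with $E^t=(P(\bar x),N(\bar x),C(\bar x))$ for all large $t$.*

Here two mappings have the same germ at $q$ if they agree on a neighborhood of $q$. A local method may thus use exact values and derivatives of every order at points of its choice, and its computations are unrestricted. An algorithm that makes finitely many evaluations per iteration is covered by letting an iteration take several rounds. In particular, the algorithm of Section 3 is a local method once its free choices are fixed.

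Let $\mathcal F_n$ be the class of Lipschitz continuous mappings $F=\nabla f$ such that $f:\Re^n\to\Re$ is convex and $C^\infty$ and $\emptyset\ne X\subseteq[0,1]^n$. Theorem 3.2 applies to this class with $\kappa=1$.

**Theorem 4.2** *A local method that succeeds on every $F\in\mathcal F_n$ makes at least $n(n+1)/2-1$ revisions on some $F\in\mathcal F_n$.*

**Theorem 4.3** *Let $n=2$, and fix a bounded positive sequence $\{c_k\}$, for example $c_k=\alpha^k$ with $\alpha\in(0,1)$. Let $\{x^k\}$ be generated by the exact PPA from $x^0=(1,1)^T$, and let $x^*$ be its limit. Consider any local method that is also given $x^t$ at the start of round $t$. Then there is $F\in\mathcal F_2$ such that, for infinitely many $t$, the estimate $E^t$ is undefined or differs from $(P(x^*),N(x^*),C(x^*))$.*

In both proofs we construct $F$ while the method is running. We need a way to move the solution set without altering earlier answers.

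Let $\omega(u):=u\exp(-1/u)$ for $u>0$ and $\omega(u):=0$ for $u\le0$. This function is $C^\infty$. It is convex because $\omega''(u)=u^{-3}\exp(-1/u)$ for $u>0$. For $l\ge1$ and $u>0$, the derivative $\omega^{(l)}(u)$ is $\exp(-1/u)$ times a polynomial in $1/u$. Hence $\omega^{(l)}$ is bounded, and for each $\gamma\in(0,1)$ there is a constant $B_{l,\gamma}$ with
$$|\omega^{(l)}(u)|\le B_{l,\gamma}\,\omega(u)^{1-\gamma}\qquad\text{for all }u\in\Re.\tag{4.1}$$

Polytopes in this section are nonempty and bounded. If a polytope is written as $K=\{x\mid (d^j)^Tx\le b_j,\ j=1,\dots,p\}$, we call
$$g(x):=\sum_{j=1}^p\omega\big((d^j)^Tx-b_j\big)$$
a *penalty function* of $K$. A *model* of $K$ is a convex $C^\infty$ function $f$ on $\Re^n$ that equals $\mu+\delta g$ on a neighborhood of $K$, for some $\mu\in\Re$, $\delta>0$ and penalty function $g$ of $K$.

By convexity, a model has minimum value $\mu$ and set of minimizers $K$. Since $K$ is compact, the model grows at least linearly at infinity, and its level sets are compact and shrink to $K$.

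**Lemma 4.4** *Let $f$ be a model of $K$, let $U\supset K$ be open, let $r\ge1$ be an integer and let $\tau>0$. There is an open set $V$ with $K\subset V\subseteq U$ such that, for every polytope $K'\subset V$ and every penalty function $g'$ of $K'$, some model $f'$ of $K'$ has the following properties.*

(a) *$f'=f$ outside $U$.*

(b) *$f'-f$ and its partial derivatives of order at most $r$ are bounded by $\tau$ in absolute value.*

(c) *For every $x$, $\nabla f'(x)$ is a nonnegative combination of $\nabla f(x)$ and $\nabla g'(x)$.*

**Proof.** Let $\chi$ be the convolution of $\max\{u,0\}$ with an even $C^\infty$ probability density supported in $[-1,1]$. Then $\chi$ is convex, its derivative lies in $[0,1]$, and all its derivatives of positive order are bounded. Also $\chi(u)=0$ for $u\le-1$ and $\chi(u)=u$ for $u\ge1$.

For $\eta\in(0,1)$ put
$$\Omega:=\{x\mid f(x)\le\mu+8\eta\},\qquad V:=\{x\mid f(x)<\mu+\eta\}.$$
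For small $\eta$, the set $\Omega$ lies in $U$ and in an open set on which $f=\mu+\delta g$. Each summand of $g$ is then at most $8\eta/\delta$ on $\Omega$. Take $\gamma:=1/(2r)$. By (4.1), the partial derivatives of $f$ of orders $1,\dots,r$ are bounded on $\Omega$ by $B\eta^{1-\gamma}$, where $B$ does not depend on $\eta$.

Let $K'\subset V$ and $g'$ be given. The derivatives of $g'$ of positive order are bounded, so $g'$ grows at most linearly. We can therefore choose $\delta'>0$ such that
$$\delta'g'\le\eta+\tfrac12(f-\mu)\quad\text{on }\Re^n,$$
and such that the partial derivatives of $\delta'g'$ of orders $1,\dots,r$ are bounded by $\eta$. Define
$$h:=\mu+2\eta+\delta'g',\qquad f':=f+\eta\,\chi\Big(\frac{h-f}{\eta}\Big).$$

The function $(a,b)\mapsto a+\eta\chi((b-a)/\eta)$ is convex and nondecreasing in each argument. Hence $f'$ is convex and satisfies (c). On $V$ we have $h-f>\eta$, so $f'=h$ there, and $f'$ is a model of $K'$. On all of $\Re^n$,
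$$h-f\le3\eta-\tfrac12(f-\mu).$$
This gives $0\le f'-f\le3\eta$. It also gives $h-f<-\eta$ outside $\Omega$, so $f'=f$ there and (a) holds.

It remains to bound the derivatives on $\Omega$. By the chain rule, a partial derivative of $f'-f$ of order $j\in\{1,\dots,r\}$ is a sum of terms whose number depends only on $j$. Each term is $\eta^{1-l}\chi^{(l)}((h-f)/\eta)$ times a product of $l$ partial derivatives of $h-f$ of orders between $1$ and $j$, where $1\le l\le j$. On $\Omega$, each of these $l$ factors is at most $(B+1)\eta^{1-\gamma}$ in absolute value. Each term is therefore
$$O(\eta^{1-l\gamma})=O(\eta^{1/2}),$$
with constants independent of $\eta$, $K'$ and $g'$. Fixing $\eta$ small enough before $K'$ is chosen, we obtain (b). □

Call a sequence $\{(f_t,K_t,U_t)\}$ *admissible* if it satisfies the following conditions.

- $f_0$ is a penalty function of the polytope $K_0$.
- $U_t$ is open, $K_t\subset U_t\subseteq\{x\mid\mathrm{dist}\{x,K_t\}<2^{-t}\}$, and $U_{t+1}\subseteq U_t$.
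- $K_{t+1}$ is a polytope in the set $V_t$ that Lemma 4.4 gives for $f_t$, $U_t$, $r=t+2$ and $\tau=2^{-t}$, and $f_{t+1}$ is the resulting model of $K_{t+1}$.

Once $K_{t+1}$ has been chosen, we can choose $U_{t+1}$ so that its closure avoids any given finite set disjoint from $K_{t+1}$.

**Lemma 4.5** *Let $\{(f_t,K_t,U_t)\}$ be admissible, and let $K_t$ converge in the Hausdorff distance to a nonempty compact set $K\subseteq[0,1]^n$. Then there is $F\in\mathcal F_n$ such that $X=K$, $F=0$ on $K$, and, for every $t$, $F=\nabla f_t$ outside the closure of $U_t$.*

**Proof.** By (b), the functions $f_t$ and their derivatives of each order converge uniformly. The limit $f$ is convex and $C^\infty$. Its Hessian is bounded, because that of $f_0$ is bounded and the changes are summable. Put $F:=\nabla f$. By (a) and the nesting of the sets $U_t$, we have $f=f_t$ outside $U_t$. This proves the last assertion.

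If $x\in K$, choose $u^t\in K_t$ with $u^t\to x$. Then $F(x)=\lim\nabla f_t(u^t)=0$. If $x\notin K$, then $x$ lies outside the closure of $U_t$ for large $t$, so $F(x)=\nabla f_t(x)\ne0$. Thus $K$ is the set of unconstrained minimizers of $f$. Since NCP($F$) characterizes the minimizers of $f$ on $\Re^n_+$, and $K\subseteq\Re^n_+$, we obtain $X=K$. □

**Proof of Theorem 4.2.** Put $M:=n(n+1)/2$. A *state* consists of a vector $v\in[0,1]^n$, with support $I:=\{i\mid v_i>0\}$, and a nonempty set $S\subseteq J\setminus I$. For $\varepsilon\in(0,1)$ let
$$K(v,S,\varepsilon):=\mathrm{conv}\{v+\varepsilon e^i\mid i\in S\}\subseteq[0,1]^n.$$
An estimate *fits* the state if it has the form
$$(I\cup D,\ \emptyset,\ J\setminus(I\cup D)),\qquad\emptyset\ne D\subseteq S.\tag{4.2}$$
If $X=K(v,S,\varepsilon)$ and $F=0$ on $X$, the fitting estimates are exactly the index sets of solutions.

*Construction.* We build an admissible sequence, starting from $K_0:=K(0,J,1/2)$. Suppose that $K_t=K(v,S,\varepsilon)$ and that the method has selected $q^t$. We define the next state $(v',S')$ as follows.

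1. If $E^{t-1}$ exists and fits, and $|S|\ge2$, choose $i$ in the corresponding set $D$ of (4.2). Put $v':=v$ and $S':=S\setminus\{i\}$.
2. If $E^{t-1}$ exists and fits, $S=\{i\}$ and $I\cup\{i\}\ne J$, put $v':=v+\varepsilon e^i$ and $S':=J\setminus(I\cup\{i\})$.
3. In every other case, keep the state.

In cases 1 and 2, the estimate $E^{t-1}$ does not fit the new state.

In cases 1 and 3, take $\varepsilon'\in((1-2^{-t-1})\varepsilon,\varepsilon)$ close to $\varepsilon$. In case 2, take $\varepsilon'>0$ close to $0$. In the respective limits, $K(v',S',\varepsilon')$ tends to a subset of $K_t$. Hence it lies in $V_t$ for a whole interval of values of $\varepsilon'$. It also lies in the hyperplane $e^Tx=e^Tv'+\varepsilon'$, so it contains $q^t$ for at most one of these values.

We choose another value and put $K_{t+1}:=K(v',S',\varepsilon')$. We then choose $U_{t+1}$ with $q^t$ outside its closure, and answer the query with the germ of $\nabla f_{t+1}$ at $q^t$.

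*The limit problem.* Cases 1 and 2 move the pair $(|I|,|S|)$ one step along the list
$$(0,n),\dots,(0,1),\ (1,n-1),\dots,(1,1),\ \dots,\ (n-1,1),$$
which has $M$ entries. So only case 3 occurs from some round on. Since $\prod_t(1-2^{-t-1})>0$, the parameter $\varepsilon$ then decreases to a positive limit $\bar\varepsilon$. Hence $K_t\to K(v,S,\bar\varepsilon)$, where $(v,S)$ is the final state.

Lemma 4.5 gives $F\in\mathcal F_n$ that has this solution set and vanishes on it. Every answer was a germ of $F$, so the constructed run is the run of the method on $F$.

*Counting.* The method succeeds on $F$, so $E^t$ fits the final state for all large $t$. As cases 1 and 2 no longer occur, this state must correspond to the last entry of the list. Thus $M$ states were visited.

For $j<M$, let $E^{t_j}$ be the estimate that caused the departure from the $j$th state. Choose $t_M>t_{M-1}$ such that $E^{t_M}$ fits the last state. For each $j<M$, the estimate $E^{t_{j+1}}$ fits state $j+1$ and $E^{t_j}$ does not. Hence a revision occurs in each of the $M-1$ disjoint intervals $(t_j,t_{j+1}]$. □

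**Proof of Theorem 4.3.** We build an admissible sequence with $K_t=[0,a_t]\times\{\theta_t\}$ and $a_0=\theta_0=1/2$, using the penalty functions
$$g_t(x)=\omega(-x_1)+\omega(x_1-a_t)+\omega(x_2-\theta_t)+\omega(\theta_t-x_2).$$

In round $t$ the method receives $x^t$ and selects $q^t$. Put $a_{t+1}:=a_t/2$ if $E^{t-1}$ exists and places the index $1$ in $P$. Otherwise put $a_{t+1}:=a_t$. Choose $\theta_{t+1}\in(0,\theta_t)$ different from $q^t_2$ and so close to $\theta_t$ that $K_{t+1}\subset V_t$. By Lemma 4.4(c) and induction,
$$\frac{\partial f_{t+1}}{\partial x_1}(x)=0\qquad\text{whenever }0\le x_1\le a_{t+1}.\tag{4.3}$$

Let $x^{t+1}$ be the solution of NCP($G$), where $G(x):=\nabla f_{t+1}(x)+c_t(x-x^t)$. We claim that $x_1^t>a_t$ for all $t$. This holds for $t=0$. If $x_1^t>a_t$ and $x_1^{t+1}\le a_{t+1}$, then (4.3) gives
$$G_1(x^{t+1})=c_t(x_1^{t+1}-x_1^t)<0,$$
which is impossible. The claim follows.

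Thus neither $q^t$ nor $x^{t+1}$ lies in $K_{t+1}$. We keep both outside the closure of $U_{t+1}$, and answer the query with the germ of $\nabla f_{t+1}$ at $q^t$.

The sequences $\{a_t\}$ and $\{\theta_t\}$ are nonincreasing and have limits $a,\theta\ge0$. Lemma 4.5 gives $F\in\mathcal F_2$ that is consistent with all answers, has $X=[0,a]\times\{\theta\}$, and vanishes on $X$. Since $F(x^{t+1})=\nabla f_{t+1}(x^{t+1})$, the sequence $\{x^t\}$ is the exact PPA sequence of $F$. By Theorem 2.2(i) it converges to some $x^*\in X$. The inequalities $x_1^t>a_t$ force $x_1^*=a$.

If $E^t$ places the index $1$ in $P$ for infinitely many $t$, then $a=0$ and $1\in C(x^*)$, so all those estimates are wrong. Otherwise $a>0$ and $1\in P(x^*)$, so $E^t$ is wrong or undefined for all large $t$. □

**Remark 4.6** The quadratic growth of the optimal number of revisions is due to nonuniqueness. If a local method only has to succeed on problems with a unique solution in $[0,1]^n$, the optimal number is $n-1$.

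For the lower bound, repeat the proof of Theorem 4.2 with $S$ always a single index outside $I$. The limit problem then has a unique solution, and $n$ states are visited.

For the upper bound, first handle the case $F(0)\ge0$ as in Step 0. Otherwise take $R$ as in Theorem 3.2(ii) and cut $[0,R]^{2n}$ at a dense sequence of points $y$. A point $z\ge0$ satisfying all these cuts satisfies $\ell(z;y)\le0$ for every $y$. It therefore lies in $Z$, by Lemma 2.3(ii) and (2.2). So the polytopes shrink to the single point $\bar z\neq0$ of $Z$. The coordinates that are positive on the whole current polytope form a pair that increases to $s(\bar z)$. Announcing this pair from the moment it is nonempty produces at most $n$ successive estimates.

## 5 Application

Yamashita, Dan and Fukushima [17] used their identification theorem to reduce NCP($F$) to the equality constrained problem
$$\min\ \tfrac12\|x-x^k\|^2\quad\text{subject to}\quad F_i(x)=0\ \ (i\in P^k\cup C^k),\quad x_i=0\ \ (i\in N^k\cup C^k).\tag{5.1}$$
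Their argument, combined with Theorem 3.2, gives this reduction without an error bound. It also limits the number of constraint systems that can arise.

**Theorem 5.1** *Under the hypotheses of Theorem 3.2, let $x^k$, $P^k$, $N^k$ and $C^k$ be generated by the algorithm of Section 3. For all large $k$, problem (5.1) has a global minimizer, and every global minimizer solves NCP($F$). Under Rule B, at most $\nu n(n+1)/2$ different constraint systems occur in the whole run.*

**Proof.** For large $k$ the estimates are the index sets of $x^*$. The feasible set of (5.1) is then closed and contains $x^*$, so a global minimizer $\hat x$ exists. Every such point satisfies $\|\hat x-x^k\|\le\|x^*-x^k\|$, and hence
$$\|\hat x-x^*\|\le2\|x^k-x^*\|\to0 .$$
By continuity, for large $k$ we have $\hat x_i>0$ for $i\in P(x^*)$ and $F_i(\hat x)>0$ for $i\in N(x^*)$. Together with the constraints of (5.1), this shows that $\hat x\in X$. The last assertion follows from Theorem 3.2(ii). □
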